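# Scheduled Lotteries in the Continuous-Trading Limit of the Time Consistent Behavioral Portfolio Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time consistent mean-variance policies are obtained by backward induction in discrete time and from an extended HJB system in continuous time. We determine what backward induction yields under frequent trading in the behavioral model of Cui, Li, Li and Shi, whose trade-off parameter is piecewise linear around a target. The market is Black–Scholes, and the two slopes are constant in terminal-date money. Under the piecewise linear equilibrium policies, every subsequential limit of wealth is a diffusion interrupted by finitely many fair Gaussian lotteries. These fall on deterministic dates and occur only below the target. If the break-even slope is positive, lotteries occur on all sufficiently long horizons. The Sharpe ratio of an investor starting below the target then stays bounded, uniformly over long horizons and short trading intervals, while that of the HJB policy grows exponentially. The limit is unique if either slope vanishes or the break-even slope is large enough. Convex cone constraints that leave a positive risk premium preserve the lotteries, whereas a leverage cap that is never attained removes them.

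**Key Words:** mean-variance formulation, time consistent behavioral portfolio policy, continuous-trading limit, fair lottery.

## 1 Introduction

An investor in the tradition of Markowitz [13] chooses a terminal wealth $X_T$ by solving
$$(MV(\gamma)):\qquad \min\ \mathrm{Var}(X_T)-\gamma\,\mathbb E[X_T].$$
Over several periods this problem is time inconsistent. Following Strotz [14], Basak and Chabakauri [1] treated it as a game among the investor's successive selves. Björk, Murgoci and Zhou [4] let $\gamma$ be proportional to current wealth. Cui, Li, Li and Shi [6] introduced the behavioral trade-off
$$\gamma(Y)=\begin{cases}\gamma^+Y,&Y\ge0,\\ -\gamma^-Y,&Y<0,\end{cases}\tag{1}$$
where $Y$ is the surplus over a target. The slope $\gamma^+\ge0$ measures a house money effect, and $\gamma^-\ge0$ a break-even effect. They showed that the multi-period game has a piecewise linear equilibrium, whose coefficients solve a sequence of nonconvex problems. For a continuous-time version, Cui, Xu and Zeng [7] derived a policy under which wealth never crosses the target.

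The continuous-time notion of equilibrium is motivated by letting the trading interval shrink. Björk, Khapko and Murgoci [3] left the general justification of this step open. Convergence was proved by Czichowsky [8] for constant risk aversion, and by Bensoussan, Wong, Yam and Yung [2] for a wealth-dependent model without short selling. Huang and Zhou [12] and Dong, Wang and Zhou [10] treat finite Markov chains. Desmettre [9] treats smooth uniformly elliptic diffusions with a compact action set. In all these results the limit is a continuous-time equilibrium of the usual kind.

In this paper we identify the limit for (1) and find a different object. We assume a Black–Scholes market and slopes that are constant when $Y$ is measured in terminal-date money. On a few dates, fixed in advance, an investor below the target takes a position of order $h^{-1/2}$ for a single period of length $h$. In the limit this is a lottery with no risk premium, independent of the Brownian motion that drives prices. For every $\gamma^->0$ it happens at least once on long horizons, and only a bounded number of times however long the horizon is. Those few dates turn the exponentially growing Sharpe ratio predicted by the HJB system into a bounded one.

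These conclusions hold for all slopes. Convergence is along subsequences in general. We prove that the limit is unique when $\gamma^+\gamma^-=0$ or $\gamma^-\ge13+\frac94\gamma^+$, and we do not settle uniqueness for the other slopes.

It is a known idea that a nonconcave continuation value can make a risk averse agent gamble. See Henderson and Hobson [11] and, for a time inconsistent consumer, Chatterjee and Eyigungor [5]. Here no lottery is offered to the investor, who manufactures one out of continuous prices.

Section 2 formulates the problem and Section 3 describes the limit. Section 4 treats constrained markets, Section 5 examines the role of the slopes, and Section 6 concludes. Proofs are in the Appendix.

## 2 Market Setting and Problem Formulation

The market has a risk-free rate $r$ and $n$ risky assets with
$$dS_t^i/S_t^i=(r+\mu_i)\,dt+\sigma_i\,d\mathbf B_t,$$
where $\mathbf B$ is a standard Brownian motion and $\sigma_i$ is the $i$-th row of a matrix $\sigma$. A prime denotes transposition. We assume that $\Sigma=\sigma\sigma'$ is positive definite and $\mu\ne0$, and put
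$$\nu=\Sigma^{-1}\mu,\qquad \theta^2=\nu'\mu=\nu'\Sigma\nu .$$

Trading takes place at intervals of length $h$, counted back from $T$. The vectors $\mathbf P_t$ with components $e^{-rh}S^i_{t+h}/S^i_t-1$ are independent copies of a vector $\mathbf P$. For a target $W$, let $Y_t=e^{r(T-t)}X_t-W$. Let $\mathbf u_t$ be the amounts held in the risky assets, also compounded to $T$. Then $Y_{t+h}=Y_t+\mathbf P_t'\mathbf u_t$. Taking the later decisions as given, the investor at time $t$ solves
$$(NMV_t):\qquad \min_{\mathbf u_t}\ \mathrm{Var}_t(X_T)-\gamma(Y_t)\,\mathbb E_t[X_T].$$
This is the model of [6] with $\gamma_t^\pm=e^{r(T-t)}\gamma^\pm$. When $r=0$ it is their model with constant coefficients.

We restate their solution [6, Theorem 3.1]. With $k$ periods to go,
$$\mathbb E_t[Y_T]=m_k^\pm|Y_t|,\qquad \mathbb E_t[Y_T^2]=c_k^\pm Y_t^2,$$
where $\pm$ is the sign of $Y_t$. One period earlier the policy is $\mathbf u=\mathbf K_k^\pm Y$. Let $\xi=\mathbf P'\mathbf K_k^\pm$, and let $(\cdot)_\pm$ denote positive and negative parts. Then
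$$\begin{aligned}m_{k+1}^\pm&=m_k^\pm\,\mathbb E(1+\xi)_++m_k^\mp\,\mathbb E(1+\xi)_-,\\ c_{k+1}^\pm&=c_k^\pm\,\mathbb E(1+\xi)_+^2+c_k^\mp\,\mathbb E(1+\xi)_-^2.\end{aligned}\tag{2}$$
The vector $\mathbf K_k^\pm$ is a global minimizer of the coercive function $c_{k+1}^\pm-(m_{k+1}^\pm)^2-\gamma^\pm m_{k+1}^\pm$.

An *equilibrium* means a solution of (2), with any choice of minimizers. We write $\mathbf x_k=(m_k^+,c_k^+,m_k^-,c_k^-)$, starting from $\mathbf x_0=(1,1,-1,1)$. The recursion does not involve $T$, so we run it for all $k\ge0$. A step on either side is a *lottery step* if $\|\mathbf K_k^\pm\|>h^{-1/4}$, and is *ordinary* otherwise.

## 3 The Continuous-Trading Limit

A *state* is a vector $\mathbf x=(m^+,c^+,m^-,c^-)$ with $c^\pm>0$ and $c^\pm\ge(m^\pm)^2$. Define
$$V^\pm=c^\pm-(m^\pm)^2,\quad w^\pm=V^\pm-\tfrac12\gamma^\pm m^\pm,\quad \kappa^\pm=-w^\pm/c^\pm,\quad D=m^++m^-.$$
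A fixed position $\mathbf KY$, held for a short time, changes the objective at the rate $Y^2(2w^\pm\mathbf K'\mu+c^\pm\mathbf K'\Sigma\mathbf K)$. The extended HJB system minimizes this rate and so prescribes $\mathbf u=\kappa^\pm\nu Y$. In the scaled time to go $\tau=\theta^2(T-t)$, it reduces to
$$\dot m^\pm=\kappa^\pm m^\pm,\qquad \dot c^\pm=\big(2\kappa^\pm+(\kappa^\pm)^2\big)c^\pm .\tag{3}$$
We call the solution from $\mathbf x_0$ the *HJB path*. Above the target it gives the policy of [4], applied to the surplus. As in [7], wealth under it never crosses the target.

A *lottery* of size $s>0$ replaces $Y$ by $Y(1+sZ)$, where $Z$ is standard normal. Put
$$\ell=\mathbb E(1+sZ)_-,\qquad L=\mathbb E(1+sZ)_-^2,\qquad U=s^2-L .$$
Since $\ell$ increases from $0$ to $\infty$ with $s$, we regard $L$ and $U$ as functions of $\ell$. The lottery changes the objective by $Y^2F^\pm$, where
$$F^\pm(\ell;\mathbf x)=c^\pm U+c^\mp L-(2m^\pm+\gamma^\pm)D\ell-D^2\ell^2 .$$
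Set $H^\pm(\mathbf x)=\inf_{\ell>0}F^\pm(\ell;\mathbf x)/\ell$. Let $\bar\ell<0.426$ be the value of $\ell$ at $s=1/0.48$.

**Proposition 3.1.** *The following hold for $\ell>0$.*

1. *$L\ge\pi\ell^2$, and $L/\ell-2\ell$ is nondecreasing. As $\ell\to0$, $L/\ell\to0$ and $U/\ell\to\infty$.*
2. *$U>7.9\ell$ and $U>7\ell+\frac32\ell^2$. The ratio $U/\ell$ is strictly increasing for $\ell\ge\bar\ell$.*
3. *$(L-\ell^2)(U-2\ell)\ge4\ell^2(1+\ell)$.*
4. *At every state $F^\pm/\ell$ has a unique minimizer. This minimizer and $H^\pm$ are continuous in the state.*

Proof. See Appendix A. □

A state with $H^-=0$ is a *contact*. At a contact, the investor below the target is indifferent to exactly one lottery, given by the positive zero $\ell$ of $F^-$. Taking it produces the jump
$$(m^-,c^-)\ \longmapsto\ (m^-+D\ell,\ c^-+c^-U+c^+L).\tag{4}$$
A *lottery path* is a right-continuous path of states $\mathbf x(\tau)$, $\tau\ge0$, that starts at $\mathbf x_0$ and satisfies $H^-\ge0$ throughout. It has finitely many jumps in bounded intervals, solves (3) between them, and jumps only from contacts, according to (4).

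**Theorem 3.1.** *For all $\gamma^\pm\ge0$, lottery paths exist and have the following properties.*

1. *$H^+>0$ throughout. Every jump has $\ell\le\bar\ell$ and leads to a state with $H^->0$.*
2. *If $\gamma^-=0$, the only lottery path is the HJB path.*
3. *If $\gamma^->0$, every lottery path has at least one jump and finitely many on $[0,\infty)$. It converges to a state with $w^\pm=0$ and $m^->0$.*
4. *The lottery path is unique if $\gamma^+=0$ or $\gamma^-\ge13+\frac94\gamma^+$.*

Proof. See Appendix B. □

**Theorem 3.2.** *Take any equilibria with trading intervals $h=h_j\to0$. There are a subsequence and a lottery path, with jump times $\tau_1<\dots<\tau_N$ and sizes $s_1,\dots,s_N$, such that the following hold whenever $\theta^2T$ is not a jump time.*

1. *For large $j$, all lottery steps with $kh<T$ are below the target. There is exactly one, $k_i$, for each $\tau_i<\theta^2T$, and*
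$$\theta^2k_ih\to\tau_i,\qquad h\,(\mathbf K_{k_i}^-)'\Sigma\mathbf K_{k_i}^-\to s_i^2 .$$
2. *If $\theta^2kh\to\tau$, where $\tau<\infty$ is not a jump time, then $\mathbf x_k\to\mathbf x(\tau)$ and $\mathbf K_k^\pm\to\kappa^\pm(\tau)\nu$.*
3. *Let $T/h$ be an integer and fix $Y_0$. The piecewise constant surplus process converges in law in the Skorokhod topology, jointly with $\mathbf B$. Between the dates $t_i=T-\tau_i/\theta^2$, the limit satisfies*
$$dY_t=\kappa^\pm\big(\theta^2(T-t)\big)\,Y_t\,(\theta^2dt+\nu'\sigma\,d\mathbf B_t),\tag{5}$$
*where $\pm$ is the sign of $Y_t$. At those dates,*
$$Y_{t_i}=Y_{t_i-}\big(1+s_iZ_i1_{\{Y_{t_i-}<0\}}\big),$$
*where the $Z_i$ are standard normal, independent of one another and of $\mathbf B$.*

*If the lottery path is unique, no subsequence is needed.*

Proof. See Appendix C. □

For $Y_0<0$, the Sharpe ratio of terminal wealth is
$$SR(T)=\frac{\mathbb E[X_T]-e^{rT}X_0}{\sqrt{\mathrm{Var}(X_T)}}=\frac{1+m^-}{\sqrt{V^-}} .$$
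Let $I(q)=\int_0^q e^{-v}(1+v)^{-1}dv$. The next theorem is uniform in the horizon and does not require uniqueness.

**Theorem 3.3.** *Let $\gamma^->0$ and $\gamma^+\ge0$. There are $h_0,C>0$ such that every equilibrium with $h\le h_0$ has the following properties.*

1. *Over all $k\ge0$, there is no lottery step above the target and there are at most $C$ below it. At least one has $kh\le C$.*
2. *Ordinary steps have $\|\mathbf K\|\le C$, and lottery steps have $C^{-1}\le\sqrt h\,\|\mathbf K\|\le C$.*
3. *$SR(T)\le C$ for every horizon $T\ge1$.*

*In contrast, the policy of the HJB path satisfies*
$$\lim_{T\to\infty}\frac{SR_{\rm HJB}(T)}{\sqrt{e^{\theta^2T}-1}}=\sqrt{2/\gamma^-}\;e^{-I(\infty)/\gamma^-}>0 .\tag{6}$$

Proof. See Appendix D. □

**Remark 3.1.** The denominator in (6) is the pre-committed Sharpe ratio [15]. The HJB system thus predicts that a break-even investor retains a fixed fraction of the best possible performance. In the trading games that fraction tends to zero exponentially.

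**Remark 3.2.** When $\gamma^->0$, both $m^-$ and $c^-$ tend to zero along the HJB path, so a larger shortage eventually costs almost nothing. A small overshoot of the target raises the mean to first order and the variance only to second order. A lottery therefore becomes attractive. The usual equilibrium test misses it because it fixes the deviation before letting its duration shrink.

**Remark 3.3.** Two lottery paths can separate only at a contact after which the solution of (3) would keep $H^-\ge0$ for some time. We exclude such grazing contacts for the slopes in Theorem 3.1(4).

## 4 Extension to Constrained Markets

Suppose first that $\mathbf u_t$ must lie in a closed convex cone $\mathcal A$, as under a ban on short selling. As in [6, Theorem 4.1], the minimization in (2) is then over $\mathbf K^\pm\in\pm\mathcal A$.

**Theorem 4.1.** *Redefine $\nu$ as the minimizer of $v'\Sigma v-2v'\mu$ over $\mathcal A$, and assume $\theta^2=\nu'\mu>0$. Then Theorems 3.2 and 3.3 hold in the cone constrained market, with the same lottery paths.*

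Proof. See Appendix E. □

A cap on leverage acts quite differently.

**Theorem 4.2.** *In the market of Section 2, require $\|\mathbf u_t\|\le M|Y_t|$, where $M>\max\{2,\gamma^+/2,\gamma^-/2\}\|\nu\|$. For every $T$, the coefficients $\mathbf x_k$ and $\mathbf K_k^\pm$ converge to those of the HJB path as $h\to0$, uniformly over $kh\le T$. For small $h$, $\|\mathbf K_k^\pm\|<M$ at all these steps.*

Proof. See Appendix E. □

A cap that is never attained thus changes the limiting Sharpe ratio from bounded to exponentially growing when $\gamma^->0$.

## 5 Sensitivity Analysis

The HJB policy is the correct limit on short horizons. Step 3 of Appendix B gives, for every $\gamma^+$,
$$\tau_1>1-\log2+\frac{2I(1)}{\gamma^-}>0.30+\frac{0.92}{\gamma^-}.$$
A weak break-even effect therefore pushes the lotteries far from the terminal date, although by Theorem 3.1 it cannot remove them.

For a strong break-even effect, take $\gamma^+=0$ and let $\gamma^-\to\infty$. Write $m^-=-e^{-q}$ before the first jump, and let $u_0=\min U/\ell\approx7.99$. By (B.3) below,
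$$H^-/\gamma^-\ \to\ \tfrac12u_0\,qe^{-q}-(1-e^{-q})$$
locally uniformly in $q>0$. The first contact converges to the root $q\approx2.33$ of $(e^q-1)/q=u_0/2$. This gives $\tau_1\approx1.13$ and $s_1\approx2.07$.

With $\theta=0.5$, the last lottery in calendar time takes place about 4.5 years before $T$. Its standard deviation is about twice the current shortage. It lifts the investor above the target with probability about $0.31$, an event of probability zero under the HJB policy.

Finally, for every $\gamma^->0$ the limit has $m^->0$ on long horizons. An investor below the target then has $\mathbb E[X_T]=W+m^-|Y_0|$, which exceeds the target and increases with the shortage. Under the HJB policy it stays below the target.

## 6 Conclusions

In a Black–Scholes market with constant slopes in terminal-date money, frequent trading under the behavioral trade-off leads to the HJB dynamics together with the nonlocal condition $H^-\ge0$. Finitely many scheduled lotteries enforce this condition. The house money effect never produces one above the target. Any break-even effect produces at least one below it on long horizons, and the Sharpe ratio then saturates. Uniqueness of the limit for the remaining slopes, and the case of time-varying slopes, are left open.

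## Appendix

### Appendix A: The Proof of Proposition 3.1

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function at $z=1/s$, and let $\bar\Phi=1-\Phi$. Put
$$\psi=\mathbb E(Z-z)_+=\varphi-z\bar\Phi,\qquad \chi=\mathbb E(Z-z)_+^2=\bar\Phi-z\psi .$$
Then $\ell=\psi/z$, $L=\chi/z^2$ and $U=(1-\chi)/z^2$. With subscripts denoting derivatives,
$$\ell_z=-\varphi/z^2,\qquad U_\ell=2\Phi/(z\varphi),\qquad L_\ell=2\bar\Phi/(z\varphi).$$
We use the following rounded values, which can be read from a normal table.

| $z$ | $\ell$ | $L/\ell$ | $U/\ell$ | $U_\ell$ |
|---|---|---|---|---|
| 0.40 | 0.5761 | 2.738 | 8.111 | 8.899 |
| 0.48 | 0.4251 | 2.223 | 7.988 | 8.021 |
| 0.49 | 0.4100 | 2.170 | 7.988 | 7.936 |
| 1.00 | 0.0833 | 0.904 | 11.098 | 6.954 |

For $f=cU+bL-\lambda\ell^2$ and $G=c\Phi+b\bar\Phi$, differentiation gives
$$\tfrac12\varphi^2f_{\ell\ell}=R:=(1-z^2)G-(c-b)z\varphi-\lambda\varphi^2,\qquad R_z=-2z(G-\lambda\varphi^2).\tag{A.1}$$
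Suppose $c>0$ and $G>\lambda\varphi^2$ for all $z>0$. Then $R$ decreases strictly to $-\infty$, so $f$ is strictly concave for small $\ell$ and changes at most once to strictly convex. Hence $\ell f_\ell-f$ is negative on the concave part and strictly increasing afterwards. So $f/\ell$ has at most one critical point.

(1) The derivative of $L/\ell^2=\chi/\psi^2$ in $z$ is $2(\chi\bar\Phi-\psi^2)/\psi^3$, which is nonnegative by Cauchy–Schwarz. The value at $z=0$ is $\pi$.

Cauchy–Schwarz also gives $\varphi^2=(\mathbb E[Z1_{\{Z>z\}}])^2\le\bar\Phi/2$. For $(c,b,\lambda)=(0,1,2)$, $R$ therefore decreases to zero. So $L-2\ell^2$ is convex, and it vanishes at $\ell=0$, which proves the monotonicity. The limits follow from $\psi\sim\varphi/z^2$ and $\chi\sim2\varphi/z^3$ as $z\to\infty$.

(2) For $(c,b)=(1,0)$ and $\lambda\le\frac32$ we have $G\ge\frac12>\lambda\varphi^2$. With $\lambda=\frac32$, $R(0.49)>0.16$. So $U-\frac32\ell^2$, and hence $U$, is convex where $z\le0.49$.

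By the table, the only critical point of $U/\ell$ has $0.48<z<0.49$. It is the minimum, and there $U/\ell=U_\ell>7.93$. This proves the first and last claims, and the second for $\ell\le0.6$. For larger $\ell$, the function $U-\frac32\ell^2$ has slope at least $7.17$, by convexity and the row $z=0.40$.

(3) For $z\le1$, part (1) and the table give $L/\ell-\ell\ge0.73+\ell$. Together with $U-2\ell>5.9\ell$, this suffices.

Let $z\ge1$. Given $Z>z$, the overshoot has a decreasing density, so it is a mixture of uniform laws on intervals $[0,v]$. Hence $L/\ell^2\ge4/(3\bar\Phi)$. Next, $z^2(U-2\ell)=\mathbb E\min(Z,z)^2\ge0.75$. Since $\bar\Phi/\varphi$ decreases, $z^2\bar\Phi\le z^2\varphi\,\bar\Phi(1)/\varphi(1)<0.2$. Thus
$$(L/\ell^2-1)(U-2\ell)\ge(\tfrac43-0.16)\,\tfrac{0.75}{0.2}=4.4>4(1+\ell).$$

(4) Take $(c,b,\lambda)=(c^\pm,c^\mp,D^2)$. Then
$$D^2\le(\sqrt b+\sqrt c)^2\le G/(\Phi\bar\Phi),\qquad \varphi^2=\mathrm{Cov}(Z,1_{\{Z>z\}})^2<\Phi\bar\Phi .$$
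So $F^\pm/\ell$ has at most one critical point. It tends to infinity at both ends, locally uniformly in the state: at zero by (1), and at infinity because $U\ge L\ge\pi\ell^2$ and $D^2\le2(b+c)$. The claims follow. □

### Appendix B: The Proof of Theorem 3.1

On either side let $J=V-\gamma m=w-\gamma m/2$. From (3),
$$\dot V=2\kappa V+c\kappa^2,\quad \dot w=-\frac{wV}c,\quad \dot J=-\frac{w^2}c,\quad \dot\kappa=-\kappa\Big(\frac Vc+2\kappa+\kappa^2\Big),\quad \frac d{d\tau}\frac Vm=\frac{\gamma\kappa}2,\tag{B.1}$$
the last for $m\neq0$. So $m$ and $w$ keep their signs, $|w|$ does not increase, and $V$ becomes and stays positive if $w\ne0$. Since also $\dot c\ge-c$, solutions exist for all $\tau$.

In the rest of this appendix, $(a,b,\alpha)=(m^+,c^+,\gamma^+)$. Symbols without a sign refer to the lower side, and $\Gamma=2m+\gamma$. All estimates apply to initial segments of lottery paths as well.

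Put $a=e^p$. If $\alpha=0$, then $p=\kappa^+=0$. Otherwise (B.1) gives $V^+=\alpha ap/2$ and
$$\dot p=\kappa^+=\frac{\alpha(1-p)}{2a+\alpha p},$$
so $p$ increases to $1$. Also $\dot\kappa^+\le-(\kappa^+)^2(2+\kappa^+)$, whence $\tau\le\int_{\kappa^+}^\infty v^{-2}(2+v)^{-1}dv$. At $\kappa^+=0.82$ this integral is below $0.301$, which is less than $\tau_0:=1-\log2$. In both cases,
$$(1+\kappa^+)p\le1,\quad \tau\ge-p-\log(1-p),\quad \kappa^+\le\frac1{\sqrt{2\tau}},\quad \kappa^+<0.82\ \text{ for }\tau\ge\tau_0.\tag{B.2}$$

If $\gamma=0$, then $(m,c)\equiv(-1,1)$ and $0\le D<a$. Hence $F^-=U+bL+2D\ell-D^2\ell^2>0$, which proves assertion 2.

Except in Step 4, assume now $\gamma>0$ and put $\varepsilon=2/\gamma$. Before the first jump write $m=-A$ with $A=e^{-q}$. By (B.1),
$$V=\tfrac12\gamma Aq,\qquad \dot q=\frac{1+q}{q+\varepsilon A},\qquad \tau=q-\log(1+q)+\varepsilon I(q).\tag{B.3}$$

**Step 1: states at which a lottery is acceptable.** Consider any state with $a>0$ and $w\ge0$, and any $\ell>0$ with $F^-(\ell)\le0$. We claim
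$$0<D<1.339a,\qquad \Gamma D>7.9c,\qquad \Theta:=\Gamma(U/2-\ell)-2D\ell(1+\ell)>0.\tag{B.4}$$
By the law of total variance, the variance after the lottery is at least $V(1+U)$. Thus $F^-\ge VU-\gamma D\ell$, and $D\ge0$. The case $D=0$ is excluded because it gives $F^->0$.

Since $V\ge\gamma m/2$, we get $mU\le2D\ell$. So $m<2D/7.9$ and $D<1.339a$. In particular $D^2<2b$, so $bL>D^2\ell^2$ and $\Gamma D>7.9c$.

By Proposition 3.1(3), it remains to show $\Gamma\ell>D(L-\ell^2)$. We have $\Gamma D\ell\ge cU+a^2L-D^2\ell^2$. If $m\le0$, then $a\ge D$ and we are done. If $m>0$, use $c\ge m\Gamma/2$ and $a^2\ge D^2-2mD$ to obtain
$$\Gamma\ell\Big(D-\frac{mU}{2\ell}\Big)\ge D\big[D(L-\ell^2)-2mL\big]>D(L-\ell^2)\Big(D-\frac{mU}{2\ell}\Big).$$
The last inequality holds because $(L-\ell^2)U/\ell>4L$. The common factor is nonnegative, and nonzero by strictness, so (B.4) follows.

Moreover,
$$F^-/\ell=cU/\ell+b(L/\ell-2\ell)+(2b-D^2)\ell-\Gamma D$$
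is strictly increasing for $\ell\ge\bar\ell$. Hence $\ell\le\bar\ell$ at a contact.

A jump leaves $J$ unchanged, raises $m$ by $D\ell>0$, and raises $w$ by $\gamma D\ell/2$. Since $w(0)=\gamma/2$, we have $w>0$ and $\kappa<0$ along every lottery path. Between jumps $|m|$ does not increase and $a$ does not decrease. As $1.339(1+\bar\ell)<1.91$,
$$m\ge-1,\qquad 0\le D\le1.91a\qquad\text{throughout.}\tag{B.5}$$

**Step 2: monotonicity.** Fix $(a,b)$ and use $(m,w)$ as coordinates, so that $c=w+m^2+\gamma m/2$. Then
$$\partial_wF^-=U,\qquad \partial_mF^-=mU+\Theta .\tag{B.6}$$
A jump moves in the direction $(1,\gamma/2)$. The derivative in this direction is $\Gamma U/2+\Theta$, which is positive wherever $F^-\le0$. Since $F^-(\ell)\ge0$ at the start of the segment, $F^-(\ell)>0$ at its end, for every $\ell>0$. So $H^->0$ after a jump.

The same argument gives, for fixed $(a,b)$,
$$H^-\ge0\text{ at }(m_0,0)\text{ with }m_0>0\ \Longrightarrow\ H^->0\text{ whenever }m>m_0,\ w\ge0.\tag{B.7}$$

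**Step 3: the first contact has $q>1$.** Suppose there is a contact on (B.3) with $q\le1$. The inequality $\Gamma D>7.9c$ reads $D>3.95Aq+\varepsilon(3.95A^2+AD)$. Therefore
$$a>A(1+3.95q)+3.95\,\varepsilon A^2(1+q).\tag{B.8}$$

Let $q\le\frac14$. By (B.2), $\frac d{d\tau}(a-1)^2\le2\frac{e^p-1}pe^p(1-p)\le4$. Hence $(a-1)^2\le4\tau\le2(q+\varepsilon)^2$, and $a\le1+1.42(q+\varepsilon)$. But the right side of (B.8) is at least $1+1.96q+2.3\varepsilon$.

Let $\frac14\le q\le1$, and put $\beta=\frac23e^{0.6}<1.215$. The function $e^p+\beta(p+\log(1-p))$ is maximal at $p=0.6$, where it is below $1.438$. By (B.2), (B.3) and $I(q)\le1-e^{-1}$,
$$a\le1.438+1.215\big(q-\log(1+q)\big)+0.77\varepsilon .$$
On the other hand, $3.95A^2(1+q)\ge7.9e^{-2}>1$. The concave function $e^{-q}(1+3.95q)-1.215(q-\log(1+q))$ exceeds $1.448$ at $q=\frac14$ and at $q=1$. This again contradicts (B.8).

In particular there is no contact for $\tau\le\tau_0$.

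**Step 4: no lottery above the target.** Let $\Lambda=(1+\kappa^+)D/a$. We have $2a+\alpha=2b(1+\kappa^+)/a$ and $D^2\le\frac32b+3c$. Since $L\ge3\ell^2$,
$$F^+\ge b\big(U-\tfrac32\ell^2-2\Lambda\ell\big).$$
Thus $H^+>0$ whenever $\Lambda\le3.5$.

If $\gamma=0$, then $\Lambda\le(1+\kappa^+)p\le1$. If $\gamma>0$ and $\tau\ge\tau_0$, then $\Lambda\le1.82\cdot1.91<3.5$. If $\gamma>0$ and $\tau\le\tau_0$, then $q\le1$, $\tau\ge q^2/4$ and $D/a\le p+q$. So (B.2) gives $\Lambda\le1+q+\kappa^+q\le2+\sqrt2<3.5$. Assertion 1 follows.

**Step 5: the number of jumps.** By (B.5) and $J\le J(0)=\gamma$, the quantities $m$, $V$, $J$ and $w$ are bounded. So is $b$, say by $\bar b$.

Also $c$ is bounded away from zero. Otherwise $c\to0$ and $m\to0$ along a sequence, and $\limsup F^-(\ell)/\ell\le\bar bL/\ell-\gamma$. This is negative for small $\ell$, contradicting $H^-\ge0$.

All lottery paths therefore lie in one compact set of states with $a\ge1$ and $w\ge0$. By Step 1 and Proposition 3.1(4), there is $\delta>0$ with $D\ell\ge\delta$ at all contacts in that set.

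Let $\bar V$ bound $V$. By (B.1), the bounded quantity
$$w^2-2\bar VJ$$
does not decrease between jumps. It increases by at least $(\gamma\delta/2)^2$ at each jump. The number of jumps is thus bounded, independently of the path. Together with Step 2, this shows that jumping at every contact defines a lottery path.

After the last jump, or from the start if there is none, $m$ and $w$ are monotone. Since $J$ is bounded, $\int w^2/c\,d\tau<\infty$, so $w\to0$. In the limit $V=\gamma m/2\ge0$ and $c=m^2+\gamma m/2>0$, which forces $m>0$. As $m(0)=-1$ and (3) preserves the sign of $m$, there must have been a jump. This proves assertion 3.

**Step 6: uniqueness.** At a contact, hold $\ell$ fixed and differentiate $F^-$ along (3). By (B.1) and (B.6),
$$\dot F^-=\kappa\,(cU+m\Theta)+\kappa^+\big[(2+\kappa^+)bL-a(\Gamma+2D\ell)\ell\big].$$
The first term is negative if $m\ge0$. Suppose $m<0$. The ratio $2V/(\gamma|m|)$ equals $q>1$ at the first contact. It increases along (3) and at jumps that leave $m$ negative. So $c>\Gamma|m|/2$. Since $\Theta<\Gamma U/2$, the first term is again negative.

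The second term vanishes if $\alpha=0$. In general $(2+\kappa^+)b\le a(2a+\alpha)$. Also $L/\ell<2.23$ because $\ell\le\bar\ell$, and $\Gamma\ge\gamma-2/e$ by Step 3. The bracket is therefore at most
$$a\ell\,\big[2.23(2e+\alpha)+2/e-\gamma\big],$$
which is negative when $\gamma\ge13+\frac94\alpha$.

In either case, continuing along (3) would violate $H^-\ge0$. Every contact forces a jump, and the path is unique. □

### Appendix C: The Proof of Theorem 3.2

**Step 1: one period.** Let $h\to0$ and let the current states converge to a state $\mathbf x$. Fix a side, with coefficients $(m,c)$, and let $\tilde c$ belong to the other side. Let $\mathbf K_h$ be a minimizer and put $s_h^2=h\mathbf K_h'\Sigma\mathbf K_h$.

With $e_i=\mathbb E(1+\xi)_-^i$, the objective in (2) exceeds its value at $\mathbf K=0$ by
$$Q_h(\mathbf K)=2w\,\mathbb E\xi+c\,\mathbb E\xi^2+(\tilde c-c)e_2-(2m+\gamma)De_1-(m\,\mathbb E\xi+De_1)^2 .$$
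The vector $\mathbf P/\sqrt h$ converges in law to $N(0,\Sigma)$ and has bounded fourth moments. If $s_h\to\infty$ along a subsequence, then
$$Q_h(\mathbf K_h)/s_h^2\to(c+\tilde c)/2-D^2/(2\pi)>0,$$
contradicting $Q_h(\mathbf K_h)\le0$. So $s_h$ is bounded.

For any vectors with $h\mathbf K'\Sigma\mathbf K\to s^2$, we have $Q_h(\mathbf K)\to F(\ell(s);\mathbf x)$, with value $0$ at $s=0$. Comparison with such vectors gives:

(a) Every limit point of $s_h$ minimizes $F(\ell(s);\mathbf x)$ over $s\ge0$. Along the corresponding subsequence, (2) converges to the update by a lottery of that size.

Next, $\mathbb E\xi=h\mathbf K'\mu+O(h^2\|\mathbf K\|)$ and $\mathbb E\xi^2=h\mathbf K'\Sigma\mathbf K+O(h^2\|\mathbf K\|^2)$. Also $e_1,e_2\le\mathbb E\xi^4=O(h^2\|\mathbf K\|^4)$. For $h\|\mathbf K\|^2\le1$, it follows that
$$Q_h(\mathbf K)/h=2w\mathbf K'\mu+c\mathbf K'\Sigma\mathbf K+O\big(h(|w|\|\mathbf K\|+\|\mathbf K\|^2+\|\mathbf K\|^4)\big).\tag{C.1}$$
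If $s_h\to0$, then $Q_h(\mathbf K_h)\le0$ gives $\mathbf K_h=O(|w|)$. The error in (C.1) is then $O(hw^2)$, both at $\mathbf K_h$ and at $\kappa\nu$. Strong convexity of the quadratic part yields:

(b) If $s_h\to0$, then $\mathbf K_h=\kappa\nu+O(\sqrt h|w|)$. The update of $(m,c)$ is an Euler step of length $\theta^2h$ for (3), with error $O(h^{3/2}|w|)$.

The estimates in (b) hold for all ordinary steps, uniformly on compact sets of states. Along lottery steps $\liminf s_h>0$, since otherwise (b) would make $\mathbf K_h$ bounded along a subsequence.

By (a), ordinary steps can accumulate only at states where $H\ge0$ on that side. Lottery steps can accumulate only where $H\le0$.

**Step 2: construction of the path.** Suppose an initial segment of a lottery path has been built up to time $\tau_*$, with $H^-(\mathbf x(\tau_*))>0$. Suppose also that $\theta^2k_*h\to\tau_*$ and $\mathbf x_{k_*}\to\mathbf x(\tau_*)$. This holds initially with $k_*=\tau_*=0$.

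Let $k^*\ge k_*$ be the next lottery step on either side, possibly infinite. Pass to a subsequence with $\theta^2k^*h\to\tau^*\in[\tau_*,\infty]$. By (b) and the discrete Gronwall inequality, the states up to $k^*$ follow the solution of (3), uniformly on bounded intervals. By Step 1, $H^-\ge0$ on that solution before $\tau^*$, so it extends the segment.

If $\tau^*=\infty$, the construction is complete. Otherwise $H^+>0$ at $\mathbf x(\tau^*-)$ by Appendix B. For large $j$, step $k^*$ is therefore ordinary above the target and is a lottery step below it. It follows that $\mathbf x(\tau^*-)$ is a contact, and hence $\tau^*>\tau_*$.

By (a) and Proposition 3.1(4), $s_h$ converges to the size of the unique lottery at this contact, and $\mathbf x_{k^*+1}$ converges to the state given by (4). There $H^->0$, so the argument restarts. It ends after finitely many rounds by Step 5 of Appendix B. This proves assertions 1 and 2.

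**Step 3: wealth.** Summing over the ordinary steps in $[0,T]$, we have $\sum\Pr(|\xi_k|>\frac12)\le16\sum\mathbb E\xi_k^4=O(h)$. With probability tending to one, none of them changes the sign of $Y$.

Between lottery periods, expand $\log(1+\xi_k)=\xi_k-\xi_k^2/2+O(|\xi_k|^3)$. The coefficients $\mathbf K_k^\pm$ are deterministic, bounded and convergent. By Doob's inequality, for each sign the partial sums converge, uniformly in probability, to the increments of $\log|Y|$ under (5).

The returns $\xi_{k_i}$ converge in law to $s_iZ_i$. They are independent of one another and of all other periods. Deleting these finitely many periods changes $\mathbf B$ by $o(1)$ in probability, so the $Z_i$ are independent of $\mathbf B$. A piecewise linear time change matching the lottery dates gives assertion 3.

If the lottery path is unique, every subsequence has a further subsequence with the same limit, so the whole sequence converges. □

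### Appendix D: The Proof of Theorem 3.3

It suffices to show that every sequence of equilibria with $h_j\to0$ has a subsequence on which assertions 1–3 hold with one constant. Indeed, if the theorem failed, we could choose $h_j\le1/j$ violating them with $C=j$.

Take the subsequence and path from Appendix C, and let $\mathbf x_\infty$ be the limit of the path. At $\mathbf x_\infty$ we have $V^->0$, and also $V^+>0$ if $\gamma^+>0$. If $\gamma^+=0$, the upper side never moves.

By (b) and (B.1), there are $\eta,C_1>0$ such that, for small $h$, ordinary steps in a small ball around $\mathbf x_\infty$ satisfy
$$|w_{k+1}^\pm|\le(1-\eta h)|w_k^\pm|,\qquad \|\mathbf x_{k+1}-\mathbf x_k\|\le C_1h(|w_k^+|+|w_k^-|).$$
From step $k$ until the next lottery step or exit from the ball, the state moves by at most $(C_1/\eta)(|w_k^+|+|w_k^-|)$ in total. This is arbitrarily small if we fix $kh$ large and then take $j$ large. Thus the states remain arbitrarily close to $\mathbf x_\infty$ until a further lottery step, if there is one.

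Suppose there is one along a subsequence. Since $H^+(\mathbf x_\infty)>0$, it is below the target, and $\mathbf x_\infty$ is a contact. The following state converges to the image of $\mathbf x_\infty$ under (4).

Along the solution of (3) from that image, the upper side is at rest and $w^->0$. Also $J^-$ decreases strictly from $-\gamma^-m_\infty^-/2$. Hence $m^-=2(w^--J^-)/\gamma^->m_\infty^-$ on the closure of this orbit. By (B.7) and Step 4 of Appendix B, $H^\pm>0$ on this closure. The orbit converges to a rest point with $V^->0$. Repeating the two preceding tracking arguments shows that no more lottery steps occur.

For large $j$ there are therefore $N$ or $N+1$ lottery steps, all below the target. Here $N\ge1$ and $\theta^2k_1h\to\tau_1$. All states stay in one compact set, so Step 1 of Appendix C gives assertion 2. For $kh\ge1$ they lie within $o(1)$ of a compact set on which $V^->0$, which gives assertion 3.

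On the HJB path, (B.3) holds for all $\tau$, and $q\to\infty$. Thus
$$e^{-\tau}SR_{\rm HJB}^2=\frac2{\gamma^-}(1-e^{-q})^2\,\frac{1+q}q\,e^{-2I(q)/\gamma^-},$$
and (6) follows. □

### Appendix E: The Proofs of Theorems 4.1 and 4.2

For Theorem 4.1, optimality along the ray through $\nu$ gives $\nu'\Sigma\nu=\nu'\mu$. Statement (a) of Appendix C is unchanged, because that ray and its negative provide lotteries of every size.

If $\kappa^+\ge0\ge\kappa^-$, the quadratic part of (C.1) is minimized over $\pm\mathcal A$ at $\kappa^\pm\nu$. Strong convexity then gives (b). These signs hold initially and persist: an ordinary step multiplies $w^\pm$ by $1+O(h)$, and after a lottery step $w^-$ has a positive limit. Appendices C and D now apply as written.

For Theorem 4.2, note that $0\le\kappa^+\le\gamma^+/2$ on the HJB path. By (B.1), $v=-\kappa^-\ge0$ satisfies $\dot v\le v^2(2-v)$ and $v(0)=\gamma^-/2$. So $\kappa^\pm\nu$ lies strictly inside the cap at all states near the HJB path on $[0,\theta^2T]$. For small $h$ every step is ordinary, and the comparison proving (b) remains feasible. The discrete Gronwall inequality completes the proof. □
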